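# Compact Augmented Naive Bayes Classifiers Chosen by Class-Conditional Independence Tests Can Be Almost Always Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based learning of an Augmented Naive Bayes (ANB) classifier conditions every independence test on the class variable. Kikuya (2021) stated that such a method converges to the ANB that represents the true distribution with the fewest parameters. This statement is false in general. We determine how much of it can be recovered when only correct classification is required.

We work in the large-sample limit, with generative parameter estimates and with positive distributions faithful to a graph of bounded degree. A learner receives the yes/no answers to all class-conditional tests on $n$ features, together with $b$ further bits. It returns an ANB with at most $w$ feature parents per node.

For every $\varepsilon>0$, if $2^b w\le c_\varepsilon n/\log^6 n$, then every such learner fails on some binary network of degree at most 21. The Bayes accuracy is at least $1-\varepsilon$, but the learned classifier has accuracy at most $\varepsilon$ with probability at least $1-\varepsilon$. Conversely, $b$ tests between the class and sets of features give the exact class posterior with $w=O(\lceil n/2^b\rceil)$. Thus $\log_2 n-O(\log\log n)$ additional tests are necessary for a classifier of polynomial size, and $\lceil\log_2 n\rceil$ are sufficient for one of linear size.

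# Chapter 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional probability table per variable. It becomes a classifier when one variable is designated as the class. In the Augmented Naive Bayes (ANB) classifier of Friedman, Geiger, and Goldszmidt (1997), the class is a root and a parent of every feature.

Sugahara, Uto, and Ueno (2018) obtained high accuracy by learning ANB exactly as a generative model. Sugahara and Ueno (2021) and Sugahara, Kato, and Ueno (2024) gave asymptotic guarantees for the class posterior of exactly learned classifiers. Exact search, however, is feasible only for small networks.

Constraint-based methods reach much larger networks by using conditional independence (CI) tests. Natori, Uto, and Ueno (2017) combined the RAI algorithm (Yehezkel & Lerner, 2009) with a Bayes factor test, and Honda et al. (2019) accelerated it by transitivity. Kikuya (2021) adapted this method to ANB by placing the class in every conditioning set; see also Sugahara et al. (2022). Kikuya stated that the resulting method, RAI-ANB, converges to the independence map (I-map) with the fewest parameters among ANB structures.

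However, conditioning on a class that has ancestors is a form of selection. Selection is known to produce undirected independence structures (Richardson & Spirtes, 2002), and these need not be representable by a DAG. We show in Chapter 2 that this already contradicts the statement for four features.

Such an example says little about classification, because a wrong generative model can still be an optimal classifier (Domingos & Pazzani, 1997). Indeed, every network of bounded degree has an ANB with boundedly many parents per node and the exact class posterior. One may therefore hope that a better use of the same tests would find a good compact classifier.

Existing lower bounds do not exclude this. They concern the time needed to find a smallest I-map (Chickering, Heckerman, & Meek, 2004) or the number of tests needed to identify a graph (Korhonen, Fomin, & Parviainen, 2024; Franquesa Monés, Zhang, & Uhler, 2026).

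In this paper, we show that the answers to class-conditional tests do not contain the necessary information, and we measure how much is missing. All results concern positive faithful networks of bounded degree and generative parameters in the large-sample limit. Computation and the number of class-conditional tests are unrestricted.

1. A deterministic learner that uses only these answers must, in the worst case, give some node $\Omega(n)$ parents or have accuracy at most $1/(2q)+\varepsilon$. Here $q$ is the number of states per feature (Corollary 3.1).
2. A randomized learner with $b$ arbitrary further bits and at most $c_\varepsilon n/(2^b\log^6 n)$ feature parents per node can be forced to accuracy at most $\varepsilon$ on binary variables (Theorem 3.2).
3. With $b$ tests between the class and sets of features, $O(\lceil n/2^b\rceil)$ parents per node suffice for the exact posterior (Theorem 4.1).

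In both lower bounds the Bayes accuracy is at least $1-\varepsilon$. The main construction is a family of sparse networks in which the class can be attached anywhere without changing the answer to any class-conditional test.

# Chapter 2. Bayesian Network

## 1. Structure and conditional independence

Let $X_0$ be the class variable and let $X_1,\dots,X_n$ be the features. All variables have finitely many states, and the class is binary. We write $I_P(\mathbf X,\mathbf Y\mid\mathbf Z)$ for conditional independence in a distribution $P$.

A DAG $G$ is an *I-map* of $P$ if $P$ factorizes according to $G$. The distribution is *faithful* to $G$ if its independencies are exactly the d-separations of $G$. We call $(G,P)$ *admissible* if $P$ is strictly positive and faithful to $G$. The *degree* of $G$ is the largest total number of parents and children of a node.

The *moral graph* of a DAG is the undirected graph in which each node and its parents form a clique. We use the following known facts.

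**Theorem 2.1**

1. *$\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$ if and only if it separates them in the moral graph of the sub-DAG induced by $\mathbf X\cup\mathbf Y\cup\mathbf Z$ and its ancestors.*
2. *Let $P$ be positive. Suppose that any two nonadjacent vertices of an undirected graph are independent given all other vertices. Then every separation in that graph is an independence of $P$.*
3. *For any DAG with at least two states per variable, Lebesgue-almost every choice of conditional probability tables gives a faithful distribution.*

Parts 1 and 2 are proved in Lauritzen (1996, Chapter 3), and part 3 in Meek (1995).

## 2. Bayesian network classifier

We identify an ANB with its DAG $H$ on the features. Let $\Pi_i$ be the set of feature parents of $X_i$, and call $\max_i|\Pi_i|$ the *width* of $H$. An ANB of width $w$ has at least $2^w$ parameters.

As the sample grows, the model fitted by maximum likelihood or by expected a posteriori estimates converges almost surely to

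$$Q_H(c,x)=P(c)\prod_{i=1}^n P(x_i\mid \pi_i,c). \tag{2.1}$$

Its limiting accuracy is at most

$$\operatorname{acc}(H,P)=P\bigl(Q_H(X_0,X)\ge Q_H(1-X_0,X)\bigr), \tag{2.2}$$

where $X=(X_1,\dots,X_n)$. This definition counts ties in favor of the classifier.

We call $H$ *exact* for $P$ if $Q_H(c\mid x)=P(c\mid x)$ for all $c$ and $x$. An I-map ANB is exact, but the converse fails. For example, suppose that $X_0$ is independent of the other features given a set $\mathbf B$. Take a complete DAG on $\mathbf B$, and make $\mathbf B$ the parent set of every other feature. The factors of these other features do not depend on $c$, so this ANB is exact and has width at most $|\mathbf B|$.

## 3. Constraint-based learning of ANB

A *class-conditional test* asks whether $I_P(\mathbf X,\mathbf Y\mid\mathbf Z\cup\{X_0\})$ holds, for disjoint sets of features $\mathbf X,\mathbf Y,\mathbf Z$. The *class-conditional skeleton* $\Sigma$ joins two features if no such test separates them.

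**Definition 2.1** *A $b$-bit learner receives the correct answers to all class-conditional tests. It may also ask $b$ arbitrary yes/no questions about $P$, adaptively, and may use random bits. It returns an ANB.*

The further bits may be answers to other CI tests. They may also encode a choice among $2^b$ candidate structures, made for example by validation accuracy.

In the analysis of Kikuya (2021), all tests are eventually correct and RAI-ANB returns an orientation of $\Sigma$. If the remaining undirected edges are oriented without further use of the data, this limit is a $0$-bit learner.

**Example 2.1** Let $P$ be faithful to the DAG

$$X_1\to X_2\to X_3\to X_0,\qquad X_1\to X_4\to X_0 .$$

By Theorem 2.1, class-conditional independence is separation in the cycle $X_1X_2X_3X_4$, and this cycle is $\Sigma$. Take any acyclic orientation and the last feature in a topological order. The ANB asserts that the two neighbors of this feature are independent given a set that omits it. This is false, so no orientation of $\Sigma$ is an I-map.

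Hence Theorems 3.1 and 3.2 of Kikuya (2021) fail under faithfulness. Their proof treats three conditions on pairs and triples of nodes as sufficient for being an I-map. Kočka, Bouckaert, and Studený (2001) showed that local conditions of this kind cannot characterize I-maps.

# Chapter 3. Lower Bounds

In this chapter, we first construct networks that class-conditional tests cannot distinguish. We then treat deterministic $0$-bit learners, followed by general learners.

## 1. Networks with identical test answers

Let $\Gamma$ be a connected multigraph, possibly with loops, in which each vertex meets at most four edges. Place three features on every edge. Let $K_v$ be the set of features on the edges meeting $v$, so that $|K_v|\le12$. Let $M(\Gamma)$ be the graph on the features obtained by making every $K_v$ a clique. Its degree is at most 20.

A *plan* consists of the following choices.

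1. On each edge, one feature is called the *connector* and the other two are called *carriers*.
2. A DAG $F$ on the carriers is chosen such that each carrier and its parents lie in a common $K_v$.
3. A vertex $r$ and a spanning tree of $\Gamma$ rooted at $r$ are chosen.

For $v\ne r$, let $T_v$ be the connector on the tree edge leading from $v$ toward $r$. The *graph of the plan* consists of $F$, the edges from $K_v\setminus\{T_v\}$ to $T_v$ for every $v\ne r$, and the edges from $K_r$ to $X_0$.

**Lemma 3.1** *The graph $G$ of any plan is a DAG of degree at most 21. If $P$ is faithful to $G$, then $I_P(\mathbf X,\mathbf Y\mid\mathbf Z\cup\{X_0\})$ holds if and only if $\mathbf Z$ separates $\mathbf X$ from $\mathbf Y$ in $M(\Gamma)$.*

**Proof:** List the carriers in a topological order of $F$, then the connectors of non-tree edges, then the $T_v$ by decreasing depth of $v$, and finally $X_0$. The tree connectors in $K_v\setminus\{T_v\}$ belong to children of $v$. Hence this list is a topological order of $G$.

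Every member of $K_r$ is a parent of $X_0$. For $v\ne r$, every member of $K_v$ is $T_v$ or a parent of $T_v$, and $T_v$ lies in the clique of the tree parent of $v$. By induction on depth, all features are ancestors of $X_0$.

The moral graph of $G$ is $M(\Gamma)$ with $X_0$ joined to $K_r$. This gives the degree bound, and Theorem 2.1(1) gives the independencies. □

The answers to class-conditional tests therefore do not depend on the plan. On the other hand, $X_0$ is a sink with parent set $K_r$. Each of these networks thus has an exact ANB of width at most 12.

We will design distributions in which some features are exact copies of others. The next lemma makes them admissible.

**Lemma 3.2** *Let $P^0$ factorize according to $G$, and suppose that $0<P^0(c\mid x)<1$ whenever $P^0(x)>0$. For every $\delta>0$ there is an admissible $(G,P)$, within total variation distance $\delta$ of $P^0$, such that*

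$$\operatorname{acc}(H,P)\le\operatorname{acc}(H,P^0)+\delta\quad\text{for every ANB }H.$$

**Proof:** If $P^0(x)>0$, then every factor in (2.1), for either class, is a ratio of positive marginal probabilities. Thus $Q_H(c,x)$ is continuous in the tables of $G$ at $P^0$.

There are finitely many triples $(H,c,x)$. All strict inequalities $Q_H(c,x)<Q_H(1-c,x)$ on the support of $P^0$ therefore persist in a neighborhood of these tables. By Theorem 2.1(3), this neighborhood contains positive faithful distributions arbitrarily close to $P^0$. Take one within distance $\delta$. □

## 2. Deterministic learners

We first give a distribution on which Naive Bayes with two features is usually wrong.

**Lemma 3.3** *For $q\ge2$ and $\delta>0$, there is a distribution of $(X_0,U,V)$, where $U$ and $V$ have $q$ states, with the following properties. Both classes have positive probability at every possible value of $(U,V)$. The Bayes accuracy is at least $1-\delta$. Naive Bayes has accuracy at most $1/(2q)+\delta$.*

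**Proof:** Choose $J\in\{0,\dots,2q-1\}$ with probabilities $p_j\propto1+\eta g_j$, where $g_j=(j-q)^2$. Put

$$U=\lfloor J/2\rfloor,\qquad V=\lceil J/2\rceil \bmod q,\qquad X_0=J\bmod 2 .$$

The pair $(U,V)$ determines $J$. At $J=j$, with $c=j\bmod2$, the Naive Bayes scores of the true and the false class are

$$\frac{p_j^2}{P(X_0=c)}\qquad\text{and}\qquad\frac{p_{j-1}p_{j+1}}{P(X_0=1-c)},$$

with indices taken modulo $2q$.

For $j\ne0$ we have $2g_j-g_{j-1}-g_{j+1}=-2$. Also $\sum_j(-1)^jg_j=q$, so the mean of $g_j$ over even $j$ exceeds the mean over odd $j$ by 1. For $j\neq0$, the logarithm of the ratio of the two scores is therefore

$$\eta\bigl(-2-(-1)^j\bigr)+O(\eta^2).$$

This is negative for small $\eta>0$, and $p_0\to1/(2q)$ as $\eta\to0$.

Fix a sufficiently small $\eta$, and then flip $X_0$ independently with a sufficiently small positive probability. The strict inequalities persist, and all three properties follow. □

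On the networks of Section 1, no ANB other than an I-map is safe.

**Theorem 3.1** *Let every feature of $M(\Gamma)$ have $q\ge2$ states, and let $H$ be any ANB. One of the following holds.*

1. *$H$ is an I-map of every admissible network on the graph of a plan. In this case its width is at least the treewidth of $M(\Gamma)$.*
2. *For every $\varepsilon>0$, some such network has Bayes accuracy at least $1-\varepsilon$ and $\operatorname{acc}(H,P)\le1/(2q)+\varepsilon$.*

**Proof:** Fix a topological order of $H$. Following Rose, Tarjan, and Lueker (1976), we consider paths of $M(\Gamma)$ whose interior vertices all come later than both ends. Call them *fill paths*. A single edge is a fill path. There are two cases.

1. *The ends of every fill path are adjacent in $H$.*

   Consider a path from $X_i$ to an earlier feature. Its first vertex earlier than $X_i$ ends a fill path, and so belongs to $\Pi_i$. Thus $\Pi_i$ separates $X_i$ from the other earlier features. By Lemma 3.1 and the chain rule, $H$ is an I-map.

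   Eliminate the vertices of $M(\Gamma)$ from last to first. When $X_i$ is eliminated, its neighbors are exactly the earlier vertices joined to it by fill paths (Rose et al., 1976). They all belong to $\Pi_i$. Treewidth is the minimum, over elimination orders, of the largest number of such neighbors. This proves the width bound.

2. *Some fill path has ends that are nonadjacent in $H$.*

   Let $Y_0,\dots,Y_t$ be a shortest such path. It has no chord, since a chord would give a shorter fill path with the same ends. In particular, it does not contain all three features of any edge of $\Gamma$. We may therefore choose a plan in which all $Y_i$ are carriers, $F$ is the chain $Y_0\to\dots\to Y_t$, and $Y_0,Y_1\in K_r$.

   Give $(X_0,Y_0,Y_1)$ the distribution of $(X_0,U,V)$ in Lemma 3.3, with $\delta=\varepsilon/2$. Let $Y_2,\dots,Y_t$ be copies of $Y_1$, and let all other features be independent and uniform. This distribution $P^0$ factorizes according to the graph of the plan.

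   We evaluate (2.1). The features off the path contribute constants. Neither $Y_0$ nor $Y_t$ has an $H$-parent on the path, so they contribute $P^0(u\mid c)$ and $P^0(v\mid c)$.

   For $0<i<t$, let $j>i$ be the smallest index such that $Y_j$ is earlier than $Y_i$. It exists because $Y_t$ is earlier than $Y_i$. Then $Y_i,\dots,Y_j$ is a shorter fill path, so $Y_j$ is an $H$-parent of $Y_i$. Since $Y_i=Y_j$ almost surely, the factor of $Y_i$ is 1 for both classes.

   Thus $H$ classifies exactly as Naive Bayes on $(U,V)$. Lemma 3.2 with $\delta=\varepsilon/2$ gives the second alternative. □

**Corollary 3.1** *There is $c>0$ such that the following holds for infinitely many $n$, every $q\ge2$, every $\varepsilon>0$, and every deterministic $0$-bit learner. On some admissible network with $n$ features of $q$ states, degree at most 21, and Bayes accuracy at least $1-\varepsilon$, the output has width at least $cn$ or accuracy at most $1/(2q)+\varepsilon$.*

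**Proof:** Let $\Gamma$ be a cubic expander. Its treewidth is linear in its number of vertices (Grohe & Marx, 2009). Replacing each feature by the two ends of its edge turns a tree decomposition of $M(\Gamma)$ into one of $\Gamma$, and at most doubles each bag. Hence $M(\Gamma)$ has treewidth $\Omega(n)$.

By Lemma 3.1, the learner returns the same $H$ for all plans. Apply Theorem 3.1 to this $H$. □

## 3. Randomized learners with additional information

The preceding distribution was chosen after $H$ was known. We now construct a random distribution that defeats any fixed narrow ANB with high probability. It can then defeat many candidates at once.

Two familiar effects are combined. Naive Bayes counts duplicated evidence repeatedly (Langley & Sage, 1994), and an association can reverse when a third variable is ignored (Simpson, 1951). The main task is to force repeated counting in an arbitrary ANB.

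All variables in this section are binary. Fix $0<\varepsilon<1$, and put

$$\alpha=\varepsilon/4,\qquad\beta=\alpha/8,\qquad k=\lceil3/(\alpha\beta^2)\rceil .$$

Let $\Gamma$ be the binary de Bruijn graph. Its edges are the $2^s$ binary words of length $s$, and each word joins its prefix and its suffix of length $s-1$. On each edge $e$, fix two carriers $Y(e)$ and $Y'(e)$. Put

$$\ell=108s^2,\qquad t=2s+3s\ell,\qquad \rho=k(t+1).$$

We draw a random *comb* of $\rho$ edges, with a spine and $k$ legs.

1. Draw independent uniform bits $z_1,\dots,z_{s+k}$. The *spine* consists of the edges $e_j=z_j\cdots z_{j+s-1}$ for $1\le j\le k$.
2. For each $j$, form the string $z_1\cdots z_{j+s-1}$, followed by $1-z_{j+s}$ and then by $t-1$ fresh uniform bits. For $1\le a\le t$, let $f_{j,a}$ be the word of length $s$ starting at position $j+a$ of this string. These edges form *leg $j$*.

Consecutive edges of the spine or of a leg share a vertex, and so do $e_j$ and $f_{j,1}$. Each leg string, taken by itself, consists of independent uniform bits.

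Call $f_{j,a}$ *inner* if $s<a\le t-s$. Call $f_{j,a'}$ *near* $f_{j,a}$ if $|a-a'|<s$. Given an ANB $H$ and an inner edge $f_{j,a}$, let $\xi_{j,a}=1$ if $Y(f_{j,a})$ has no $H$-parent of the form $Y(f)$ with $f$ near $f_{j,a}$. Otherwise let $\xi_{j,a}=0$. Put $m_j=\sum_a\xi_{j,a}$.

**Definition 3.1** *The comb is regular for $H$ if the following conditions hold.*

1. *Its $\rho$ edges are distinct.*
2. *For every inner edge $f$, each $H$-parent of $Y(f)$ that lies on a comb edge lies on an edge near $f$.*
3. *For some $m\ge36s^2$, all $m_j$ lie in $[m/2,\,3m/2]$.*

**Lemma 3.4** *If $H$ has width at most $w$, then the comb is regular for $H$ with probability at least $1-(w+2)\rho^2 2^{-s}$.*

**Proof:** We bound the failure probability of each condition.

1. Consider two comb words that start at different positions, and reveal the letters of all strings in increasing order of position. Each of the $s$ equations needed for equality holds with conditional probability $1/2$ when its later letter is revealed. The words are therefore equal with probability $2^{-s}$.

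   Next consider two comb words that start at the same position, and let $j$ be the smallest leg index involved. If the words cover position $j+s$, they differ there. Otherwise the word on leg $j$ consists of fresh bits, and equality has probability $2^{-s}$. Condition 1 fails with probability at most $\rho^22^{-s}$.

2. An inner edge $f$ consists of fresh bits. Every comb edge that is not near $f$ is uniform and independent of $f$. The parents of $Y(f)$ lie on at most $w$ edges of $\Gamma$. Condition 2 therefore fails with probability at most $w\rho^22^{-s}$.

3. Every $\xi_{j,a}$ is the same function of $3s-2$ consecutive letters of its leg string. Let $\mu$ be their common mean. We claim that $\mu\ge1/(9s)$.

   Fix a topological order of $H$. In a uniform random string, take five consecutive blocks, each consisting of $s$ consecutive words $f$. Blocks 1, 3, and 5 use disjoint letters, so they are independent and identically distributed. With probability at least $1/3$, the earliest carrier $Y(f)$ of block 3 is no later than every carrier $Y(f)$ of blocks 1 and 5.

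   In that event, the earliest carrier of blocks 2, 3, and 4 has no strictly earlier carrier within distance less than $s$. Its indicator is then 1. Thus $3s\mu\ge1/3$, which proves the claim.

   Divide the inner positions of each leg into $3s$ residue classes modulo $3s$. Each class contains $\ell$ independent indicators, and $\mu\ell\ge12s$. By the Chernoff bound, their sum lies outside $[\mu\ell/2,\,3\mu\ell/2]$ with probability at most $2e^{-\mu\ell/12}\le2e^{-s}$.

   Hence condition 3 holds with $m=3s\ell\mu\ge36s^2$, except with probability at most $6kse^{-s}\le\rho^22^{-s}$. □

For a comb with distinct edges, define $P^0$ as follows.

- Let $S$ be a uniform bit, and let $R$ be an independent bit with $P^0(R=1)=\alpha$.
- Let $X_0$ be $S$, flipped independently with probability $\alpha$.
- Given $S$ and $R$, draw independent bits $V_1,\dots,V_k$. Each equals $S$ with probability $3/4$ if $R=1$, and with probability $1/2-\beta$ if $R=0$.
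- Set $Y(e_j)=S$, $Y'(e_j)=R$, and $Y(f_{j,a})=V_j$ for all $j$ and $a$. We call these features *active*.
- Let all other features be independent and uniform.

This distribution factorizes according to the graph of a plan. In $F$, values are copied along the spine and the legs, and $Y(f_{j,1})$ has parents $Y(e_j)$ and $Y'(e_j)$. The root $r$ is an end of $e_1$. Predicting $Y(e_1)$ has accuracy $1-\alpha$.

**Lemma 3.5** *Let $s$ be sufficiently large in terms of $\varepsilon$. If the comb is regular for $H$, then $\operatorname{acc}(H,P^0)\le3\alpha$.*

**Proof:** The class is uniform, so

$$\log\frac{Q_H(X_0,X)}{Q_H(1-X_0,X)}=\sum_i\lambda_i,$$

where, at an outcome $(c,x)$,

$$\lambda_i=\log\frac{P^0(x_i\mid\pi_i,c)}{P^0(x_i\mid\pi_i,1-c)} .$$

Inactive features have $\lambda_i=0$, and they can be dropped from all conditioning sets.

Every class probability conditional on features lies in $[\alpha,1-\alpha]$. By Bayes' rule, $|\lambda_i|\le\Lambda:=2\log((1-\alpha)/\alpha)$. The active features on edges that are not inner number $2k+2sk\le4sk$. They contribute at most $4sk\Lambda$ in total.

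Now consider $Y(f_{j,a})$ on an inner edge. If $\xi_{j,a}=0$, it has a parent that is a copy of it, and its term is zero. If $\xi_{j,a}=1$, then by condition 2 it has no active parent, and its factor is $P^0(v_j\mid c)$. We have

$$P^0(V_j=X_0)=\tfrac12+(1-2\alpha)\bigl(\alpha/4-(1-\alpha)\beta\bigr)>\tfrac12 .$$

By symmetry between the two classes, its term is $\gamma\sigma_j$. Here $\gamma>0$ depends only on $\varepsilon$, and $\sigma_j$ is $1$ if $V_j=X_0$ and $-1$ otherwise. Therefore

$$\sum_i\lambda_i\le4sk\Lambda+\gamma\sum_{j=1}^k m_j\sigma_j. \tag{3.1}$$

The event $\{R=0,\ X_0=S\}$ has probability at least $1-2\alpha$. Given this event, the $\sigma_j$ are independent with mean $-2\beta$. By Chebyshev's inequality and condition 3, the conditional probability that $\sum_jm_j\sigma_j>-\beta\sum_jm_j$ is at most

$$\frac{\sum_jm_j^2}{\beta^2\bigl(\sum_jm_j\bigr)^2}\le\frac{3}{\beta^2k}\le\alpha .$$

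Thus, with probability at least $1-3\alpha$, the right side of (3.1) is at most $4sk\Lambda-18\gamma\beta ks^2$. This is negative for large $s$. □

These lemmas give the main lower bound.

**Theorem 3.2** *For every $0<\varepsilon<1$ there is $c_\varepsilon>0$ such that the following holds for all sufficiently large $n$. Let $w\ge1$ and*

$$2^b\,w\le c_\varepsilon\,\frac{n}{\log^6n}.$$

*For every randomized $b$-bit learner there is an admissible network with $n$ binary features and degree at most 21 such that:*

1. *the Bayes accuracy is at least $1-\varepsilon$, and some ANB of width at most 12 is exact;*
2. *with probability at least $1-\varepsilon$, the learner's output has width greater than $w$ or accuracy at most $\varepsilon$.*

**Proof:** Choose the largest $s$ with $3\cdot2^s\le n$, and add isolated inactive features to reach $n$. Lemmas 3.4 and 3.5 are unaffected by these features.

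For each comb with distinct edges, apply Lemma 3.2 to $P^0$ with $\delta=\alpha$. The resulting admissible network satisfies statement 1. By Lemma 3.5, every $H$ for which the comb is regular has accuracy at most $4\alpha=\varepsilon$ on this network. Assign any one of these networks to the combs with repeated edges.

By Lemma 3.1, all these networks give the same class-conditional answers. Once the learner's random bits are fixed, its output therefore belongs to a list of at most $2^b$ structures, and this list does not depend on the comb.

By Lemma 3.4, the comb is regular for all members of the list that have width at most $w$, except with probability

$$2^b(w+2)\rho^22^{-s}.$$

We have $\rho=O_\varepsilon(\log^3n)$ and $2^s>n/6$. This probability is therefore at most $\varepsilon$ for a suitable $c_\varepsilon$. Averaging over the learner's random bits and then fixing a best comb proves statement 2. □

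**Corollary 3.2** *Consider any $0$-bit learner that returns an orientation of $\Sigma$, such as the limit of RAI-ANB described in Chapter 2. For every $0<\varepsilon<1$ and all large $n$, there is an admissible binary network of degree at most 21 and Bayes accuracy at least $1-\varepsilon$ on which, with probability at least $1-\varepsilon$, the learner has accuracy at most $\varepsilon$.*

**Proof:** On the networks above, $\Sigma$ is $M(\Gamma)$ together with isolated vertices. Every orientation of it has width at most 20. Take $b=0$ and $w=20$ in Theorem 3.2. □

# Chapter 4. Proposed Method

In this chapter, we show that Theorem 3.2 is tight up to its logarithmic factor. The method applies to every admissible network $(G,P)$ of degree at most a known constant $\Delta$. The class may have both parents and children. We make no claim about running time.

## 1. Learning ANB with additional tests

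The skeleton $\Sigma$ is a subgraph of the moral graph of $G$, so its degree is at most $\Delta^2$.

**Definition 4.1** *A set $W$ of features is a base if the following conditions hold.*

1. *Any two members of $W$ that are nonadjacent in $\Sigma$ are independent given $X_0$ and the rest of $W$.*
2. *The remaining features can be listed after $W$ so that each is independent of its other predecessors given $X_0$ and some set of at most $\Delta^2$ predecessors.*

Class-conditional tests determine which sets are bases. The method is as follows.

**Algorithm 1** ANB with $b$ additional tests

1. Find an inclusion-minimal base $W$.
2. Partition $W$ into at most $2^b$ blocks of size at most $\lceil n/2^b\rceil$.
3. While more than one block remains, divide the remaining blocks as evenly as possible into two groups. Let $U$ be the union of the first group, and test $I_P(X_0,U\mid W\setminus U)$. Keep the first group if the test reports dependence, and the second group otherwise.
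4. Let $D$ consist of the remaining block and its $\Sigma$-neighbors in $W$. If $W$ is empty, let $D$ be empty.
5. Take a complete DAG on $D$. Give each feature of $W\setminus D$ the parent set $D$. Give each feature outside $W$ the parent set from condition 2 of Definition 4.1.

## 2. Exactness of the class posterior

Let $A$ be the set of features that are ancestors of $X_0$ in $G$. Let $M_A$ be the moral graph of the sub-DAG on $A\cup\{X_0\}$.

**Lemma 4.1** *The set $A$ is a base, and every inclusion-minimal base is contained in $A$.*

**Proof:** By Theorem 2.1(1), features adjacent in $M_A$ are adjacent in $\Sigma$. Features nonadjacent in $M_A$ are independent given $X_0$ and the rest of $A$. Thus $A$ satisfies condition 1. For condition 2, list the other features in a topological order of $G$ and use their feature parents. This is valid because none of them has a descendant in $A\cup\{X_0\}$.

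Let $W$ be a minimal base. We first show that no $Y\in W$ has a neighborhood in $\Sigma[W]$ that is a clique, where the empty set counts as a clique. Suppose that $Y$ does.

By Theorem 2.1(2), applied within each class, separation in $\Sigma[W]$ implies class-conditional independence. Two nonadjacent members of $W\setminus\{Y\}$ are not both neighbors of $Y$. They are therefore separated by the rest of $W\setminus\{Y\}$. Moreover, the at most $\Delta^2$ neighbors of $Y$ separate it from the rest of $W$. Hence $W\setminus\{Y\}$ is a base, with $Y$ listed first among the remaining features. This contradicts minimality.

Now suppose that $W\not\subseteq A$, and let $Y$ be the last member of $W\setminus A$ in a topological order of $G$. Neither $X_0$ nor any other member of $W$ is a descendant of $Y$. Hence every $\Sigma$-neighbor of $Y$ in $W$ is a parent of $Y$ in $G$.

By the preceding argument, two of these parents are nonadjacent in $\Sigma$. By faithfulness, they are dependent given any set that contains their common child $Y$. This contradicts condition 1. □

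**Lemma 4.2** *Let $W$ be a minimal base. There is a clique $B$ of $\Sigma[W]$, possibly empty, such that for every $U\subseteq W$,*

$$I_P(X_0,U\mid W\setminus U)\iff U\cap B=\emptyset .$$

**Proof:** Let $B$ consist of the members of $W$ that are joined to $X_0$ in $M_A$ by a path whose interior avoids $W$. Since $W\subseteq A$, the equivalence follows from Theorem 2.1(1) and faithfulness.

Take two members of $B$, and join their paths at $X_0$. The neighbors of $X_0$ in $M_A$ are its parents, which are pairwise adjacent, so $X_0$ can be bypassed. We obtain a path between the two members whose interior avoids $W\cup\{X_0\}$. They are therefore dependent given $X_0$ and the rest of $W$. By condition 1, they are adjacent in $\Sigma$. □

The two lemmas yield the upper bound.

**Theorem 4.1** *For every admissible network of degree at most $\Delta$, Algorithm 1 uses at most $b$ tests that are not class-conditional. It returns an exact ANB of width at most*

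$$(\Delta^2+1)\lceil n/2^b\rceil .$$

**Proof:** The bounds on the number of tests and on the width follow from steps 2 to 5.

If $B$ is nonempty, Lemma 4.2 shows that step 3 always retains a block meeting $B$. Since $B$ is a clique, it follows that $B\subseteq D$. This inclusion also holds if $B$ is empty. Lemma 4.2 then gives $I_P(X_0,W\setminus D\mid D)$.

Let $O$ be the set of features outside $W$. By this independence and condition 2,

$$Q_H(c,x)=P(c,x_D)\,\Bigl[\prod_{X_i\in W\setminus D}P(x_i\mid x_D)\Bigr]\,P(x_O\mid x_W,c),$$

$$P(c,x)=P(c,x_D)\;P(x_{W\setminus D}\mid x_D)\;P(x_O\mid x_W,c).$$

The ratio of these expressions does not depend on $c$. Therefore $Q_H(c\mid x)=P(c\mid x)$. □

If $\Sigma[A]$ is chordal, every nonempty induced subgraph of it has a vertex whose neighborhood is a clique. The proof of Lemma 4.1 then gives $W=\emptyset$. In this case Algorithm 1 needs no additional test and returns an I-map of width at most $\Delta^2$.

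# Chapter 5. Conclusion

We studied how far class-conditional CI tests can support the learning of ANB classifiers on positive faithful networks of bounded degree. Their answers need not reveal where the class is attached. As a result, a compact ANB chosen from them can be almost always wrong, although an equally compact ANB is exact.

The loss is governed by the product $2^bw$. When it is at least a sufficiently large constant times $n$, and $w\ge\Delta^2+1$, the exact posterior is attainable. When it is at most $c_\varepsilon n/\log^6n$, the accuracy can be forced down to $\varepsilon$. For binary networks of any fixed degree bound of at least 21, an ANB of polynomial size therefore requires $\log_2n-O(\log\log n)$ additional tests. With $\lceil\log_2n\rceil$ additional tests, $O(n)$ parameters suffice.

Like the claim that they address, these results concern the large-sample limit. Our networks contain weak dependencies, and we do not bound the sample size at which the limit is reached. The lower bounds do not cover discriminative parameter estimates or unrestricted use of the numerical values of scores and test statistics. The additional tests of Algorithm 1 involve large sets of features. It remains open whether the factor $\log^6n$ can be removed from Theorem 3.2.
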